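\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}

\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\newcommand{\E}{\mathbf{E}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\title{Optimization from Structured Samples by a Charging Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \emph{optimization from structured samples} (OPSS), in which an unknown
coverage function must be maximized from random sets and the elements they cover.
\citet{CSZZ20} proved that, under three assumptions on the sample distribution,
an $\alpha$-approximation for maximum coverage yields an $\alpha/2$-approximation
in this model. We prove their theorem, for the same algorithm, by a short charging
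argument. It uses no concentration inequality, no threshold, and no division of
the elements into cases. It needs fewer samples than the original proof. After a
change to one line of the algorithm, it also applies to samples that are neither
independent nor identically distributed.
\end{abstract}

\section{Introduction}

An optimization algorithm is usually handed a complete description of its
objective. In the maximum coverage problem, for example, it receives a family of
sets and must choose $k$ of them with the largest union. Often, however, all that
is available is a record of past choices and their outcomes. \citet{BRS17}
formalized this situation as \emph{optimization from samples} (OPS). They showed
that if each outcome is just the number of covered elements, then polynomially
many samples cannot give a constant approximation for maximum coverage.

\citet{CSZZ20} found that a constant approximation becomes possible when each
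sample also shows \emph{which} elements are covered. Their algorithm keeps every
incidence that the data do not rule out. Some false incidences may survive, and
the difficulty is to show that one sample covers all the elements they involve.
The original proof divides the elements into two classes by a threshold on their
probability of being covered. It shows that one class is covered by the first
sample. For the other, it applies a Chernoff bound to the number of times each
set is sampled, conditions on that number, and bounds the probability that a
false incidence survives. This occupies Lemmas~1--8 of their paper.

We replace that analysis with one observation: \emph{a sample that fails to cover
an element removes, in expectation, a fixed fraction of the false incidences at
that element.} The fractions removed can add up to no more than a harmonic
number. Hence few samples fail in this way, however many are drawn. There is no
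need to determine which elements have been learned correctly.

\subsection{Model}

The model is that of \citet{CSZZ20}.

\begin{definition}[Coverage functions]
Let $G=(L,R,E)$ be a bipartite graph, and write $N_G(\cdot)$ for the neighborhood
of a node or a set of nodes. The coverage function of $G$ is
$f_G(S)=|N_G(S)|$, for $S\subseteq L$.
\end{definition}

Throughout, $n=|L|$ and $m=|R|$. The node sets and a budget $k\le n$ are known,
while $E$ is hidden. A set $S\subseteq L$ is \emph{feasible} if $|S|\le k$, and
$OPT$ denotes a feasible set maximizing $f_G$. An \emph{$\alpha$-approximation
algorithm} $A$ takes an explicit graph and a budget, and returns a feasible set
whose value is at least $\alpha$ times the optimum (in expectation, if $A$ is
randomized).

\begin{definition}[Optimization from structured samples (OPSS)]
An OPSS algorithm sees $\{S_i,N_G(S_i)\}_{i=1}^t$, where $S_1,\dots,S_t$ are
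independent draws from a distribution $\mathcal D$ on $2^L$, and outputs a
feasible set $ALG$. Coverage functions are \emph{$\beta$-optimizable under OPSS
over $\mathcal D$} if some such algorithm satisfies
\[
\Pr_{S_1,\dots,S_t}\bigl[\E[f_G(ALG)]\ge\beta f_G(OPT)\bigr]\ge 1-\delta
\]
for every $G$, every $\delta\in(0,1)$ and every $t\ge t_0$, where $t_0$ is
polynomial in $n$, $m$ and $1/\delta$. The inner expectation refers only to the
algorithm's own random choices.
\end{definition}

\subsection{Our Results}

We work under the same three conditions as \citet{CSZZ20}.

\begin{assumption}\label{assump}
A random set $S\sim\mathcal D$ has the following properties.
\begin{enumerate}
\item[1.1] It is always feasible.
\item[1.2] For some constant $c$, every $u\in L$ has $\Pr[u\in S]\ge n^{-c}$.
\item[1.3] It is negatively correlated, in the sense of Definition~\ref{def:neg}.
\end{enumerate}
\end{assumption}

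Our contribution is a new proof of their main theorem.

\begin{theorem}[{\citealp[Theorem~1]{CSZZ20}}]\label{thm:main}
Let $k\le n$, let $\mathcal D$ satisfy Assumption~\ref{assump}, and let $A$ be an
$\alpha$-approximation algorithm for maximum coverage. Then coverage functions
are $\frac{\alpha}{2}$-optimizable under OPSS over $\mathcal D$, by an algorithm
that calls $A$ once and otherwise performs polynomially many arithmetic
operations.
\end{theorem}

The quantitative form of this result, their Theorem~5, requires
$t\ge\frac{4n^cm}{\delta}\ln\frac{4nm}{\delta}$. For the same algorithm, our
proof requires only
\begin{equation}\label{eq:t}
t\ \ge\ \frac{n^cm}{\delta}\,H_n,
\qquad\text{where } H_n=1+\frac12+\dots+\frac1n .
\end{equation}
Since $H_n\le 1+\ln n\le\ln\frac{4nm}{\delta}$, the quantitative form follows as
well. Their algorithm for the uniform distribution and their hardness theorems
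are separate results, which we do not treat.

Because the argument handles one sample at a time, it also allows the
distribution to change in response to earlier samples.

\begin{theorem}\label{thm:dependent}
Suppose only that, for each $i$, the conditional distribution of $S_i$ given
$S_1,\dots,S_{i-1}$ always satisfies Assumption~\ref{assump}, with the same $k$
and $c$. If $t$ satisfies~\eqref{eq:t}, then one call of $A$ and polynomially
many further operations give a feasible set $ALG$ such that
$\E[f_G(ALG)]\ge\frac{\alpha}{2}f_G(OPT)$ with probability at least $1-\delta$.
\end{theorem}

\subsection{Related Work}

The closest work is \citet{CSZZ20}, whose argument is the only earlier proof of
Theorem~\ref{thm:main} that we know. The algorithm is theirs. So are the plan of
covering the errors by one sample and the deduction of the ratio $\alpha/2$ from
it. Lemma~\ref{lem:refute} below is their Lemma~5 in complementary form. What is
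new here is Lemma~\ref{lem:total} and its use in place of their probabilistic
analysis. The same authors later studied influence maximization from samples,
for product distributions and again using Chernoff bounds \citep{ZCSZ21}, and
surveyed the area \citep{survey21}.

The ingredients of our argument are classical. For a single node of $R$, the
learning rule is the elimination algorithm of \citet{Valiant84}, known in group
testing as COMP \citep{AJS19}; \citet{CJSA14} analyzed such a decoder through
coupon collecting. Harmonic charging comes from the analysis of greedy set cover
\citep{Johnson74,Lovasz75,Chvatal79}. Its probabilistic counterparts include the
bound of \citet{KUW88} and multiplicative drift analysis \citep{DJW12}. Passing
from a total number of mistakes to the error on one sample is the idea behind
online-to-batch conversion \citep{Littlestone89} and the permutation argument of
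\citet{HLW94}. Our proofs do not invoke any of these results.

\section{Concepts and Tools}

We state the negative correlation condition of \citet{CSZZ20} in terms of sets.
It is their Definition~4 applied to the indicators $\mathbf 1_{u\in S}$.

\begin{definition}[Negative correlation]\label{def:neg}
A random set $S\subseteq L$ is \emph{negatively correlated} if all disjoint
$I,J\subseteq L$ satisfy
\[
\Pr[S\cap(I\cup J)=\emptyset]\le\Pr[S\cap I=\emptyset]\,\Pr[S\cap J=\emptyset].
\]
\end{definition}

Say that $S$ \emph{misses} $v\in R$ if $v\notin N_G(S)$. Say that $S$
\emph{refutes} a pair $(u,v)\in L\times R$ if it contains $u$ and misses $v$.
An edge of $G$ is never refuted. For the other pairs we have the following.

\begin{lemma}\label{lem:refute}
Let $S\sim\mathcal D$, where $\mathcal D$ satisfies Assumption~\ref{assump}.
If $(u,v)\notin E$, then
\[
\Pr[S\text{ refutes }(u,v)]\ \ge\ n^{-c}\Pr[S\text{ misses }v].
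\]
\end{lemma}

\begin{proof}
The sets $I=N_G(v)$ and $J=\{u\}$ are disjoint, so
$\Pr[S\text{ misses }v,\ u\notin S]\le(1-n^{-c})\Pr[S\text{ misses }v]$.
Subtract both sides from $\Pr[S\text{ misses }v]$.
\end{proof}

\section{Constant Approximations for OPSS}

We treat independent samples first (Theorem~\ref{thm:main}) and then dependent
samples (Theorem~\ref{thm:dependent}).

\subsection{A Constant Approximation from Independent Samples}

\begin{algorithm}[ht]
\caption{The OPSS algorithm of \citet{CSZZ20}}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE Samples $\{S_i,N_G(S_i)\}_{i=1}^t$ and the budget $k$
\STATE $T_1\leftarrow S_1$
\STATE $\tilde G\leftarrow$ the bipartite graph on $(L,R)$ whose edges are the
pairs that no sample refutes
\STATE $T_2\leftarrow A(\tilde G,k)$
\STATE \textbf{return} $T_1$ or $T_2$, according to a fair coin
\end{algorithmic}
\end{algorithm}

Line~2 of Algorithm~\ref{alg} sets
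$N_{\tilde G}(u)=\bigcap_{i:u\in S_i}N_G(S_i)$, an empty intersection being $R$.
The graph $\tilde G$ contains $G$. Call its other edges \emph{false}, and let
$F\subseteq R$ be the set of nodes of $R$ incident to a false edge. The set $F$
may be large. However, the expected number of samples that fail to cover it has
a bound that does not depend on $t$.

\begin{lemma}\label{lem:total}
Under Assumption~\ref{assump}, for every $t$,
\[
\sum_{i=1}^t\Pr[F\not\subseteq N_G(S_i)]\ \le\ n^cmH_n .
\]
\end{lemma}

Section~\ref{sec:proof} contains the proof. We first deduce
Theorem~\ref{thm:main}, in the following explicit form.

\begin{theorem}\label{thm:explicit}
Let $\mathcal D$ satisfy Assumption~\ref{assump}, let $\delta\in(0,1)$, and let
$t\ge n^cmH_n/\delta$. Algorithm~\ref{alg} uses one call of $A$ and $O(tnm)$
further operations, and it returns a feasible set $ALG$ with
\[
\Pr_{S_1,\dots,S_t}\Bigl[\E[f_G(ALG)]\ge\frac{\alpha}{2}f_G(OPT)\Bigr]
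\ge 1-\delta .
\]
\end{theorem}

\begin{proof}
Both $T_1$ and $T_2$ are feasible, and $\tilde G$ is built by checking each pair
against each sample.

The samples are i.i.d.\ and $F$ does not depend on their order. Hence the $t$
terms in Lemma~\ref{lem:total} are equal, and each is at most $\delta$. In
particular, $|F|\le f_G(T_1)$ with probability at least $1-\delta$. Fix samples
for which this holds. Since $N_{\tilde G}(T_2)\subseteq F\cup N_G(T_2)$ and
$\tilde G$ contains $G$,
\begin{equation}\label{eq:ratio}
2\,\E[f_G(ALG)]=f_G(T_1)+\E[f_G(T_2)]\ge\E[f_{\tilde G}(T_2)]
\ge\alpha f_{\tilde G}(OPT)\ge\alpha f_G(OPT),
\end{equation}
as required.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:total}}\label{sec:proof}

Fix $v\in R$. Let $Z_i$ be the set of nodes $u\in L\setminus N_G(v)$ such that
none of $S_1,\dots,S_i$ refutes $(u,v)$. Then
$Z_0\supseteq Z_1\supseteq\dots\supseteq Z_t$, and $v\in F$ exactly when
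$Z_t\ne\emptyset$. In round $i$, charge $1/|Z_{i-1}|$ for each node removed from
$Z_{i-1}$. Let $Y_i$ be the total charge in that round, so that $Y_i=0$ if
$Z_{i-1}$ is empty.

List the removed nodes in order of removal, breaking ties arbitrarily. The $j$th
node from the end is charged at most $1/j$, because it and the $j-1$ nodes after
it were all present when its round began. Thus $\sum_{i=1}^tY_i\le H_n$ always.

Now condition on any $S_1,\dots,S_{i-1}$ for which $Z_{i-1}\ne\emptyset$. Then
$Y_i$ is the average, over $u\in Z_{i-1}$, of the indicator that $S_i$ refutes
$(u,v)$. By Lemma~\ref{lem:refute}, its conditional expectation is at least
$n^{-c}$ times the conditional probability that $S_i$ misses $v$. As $v\in F$
implies $Z_{i-1}\ne\emptyset$, we obtain
\[
\Pr[v\in F,\ S_i\text{ misses }v]\ \le\
\Pr[Z_{i-1}\ne\emptyset,\ S_i\text{ misses }v]\ \le\ n^c\,\E[Y_i].
\]
Summing over $i$ gives at most $n^cH_n$, and a union bound over the $m$ choices
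of $v$ proves the lemma. \qed

\subsection{A Constant Approximation from Dependent Samples}

When the distribution may change, the first sample need not be typical. We
therefore modify line~1 of Algorithm~\ref{alg}, and let $T_1$ be a sample $S_i$
with the largest observed value $|N_G(S_i)|$.

\begin{proof}[Proof of Theorem~\ref{thm:dependent}]
The proof of Lemma~\ref{lem:total} uses Assumption~\ref{assump} only for the
conditional distribution of $S_i$ given $S_1,\dots,S_{i-1}$, so the lemma still
holds. By~\eqref{eq:t}, its smallest term, say the $i$th, is at most $\delta$.
Thus $|F|\le f_G(S_i)\le f_G(T_1)$ with probability at least $1-\delta$, and on
this event~\eqref{eq:ratio} applies unchanged. Feasibility and the operation
count are as before.
\end{proof}

\section{Future Work}

The bound~\eqref{eq:t} is an upper bound for one algorithm, and we have not
determined how few samples suffice for the ratio $\alpha/2$ in general. Another
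question is whether a similar charging argument works for influence maximization
from samples \citep{ZCSZ21}. There a sample that misses a node is only evidence
against an edge, so the number of false edges would have to be replaced by a
different measure of progress.

\end{document}
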